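\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[The First-Curvature Stability Criterion]
{A Short Proof of the First-Curvature Stability Criterion for Linear
Time-Invariant Systems, with a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\kappa(t)$ be the first curvature of a trajectory of $\dot r(t)=Ar(t)$ in
$\R^n$. A theorem of Wang, Sun, Huang and Song states that
(i) the zero solution is stable if $\kappa(t)\not\to0$ for a set of initial
values of positive measure, and
(ii) it is asymptotically stable if $A$ is invertible and
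$\kappa(t)\to+\infty$ for such a set.
We show that (i) is false as stated for $n\geqslant4$ and determine exactly the
matrices for which it fails, all of which are singular.
We prove (i) for every other matrix, and (ii) as stated, by a short argument
based on the inequality $\kappa(t)\leqslant\|A\|/\|\dot r(t)\|$.
\end{abstract}

\maketitle

\section{Introduction}

The stability of a linear system is usually read from its matrix, and it is
natural to ask whether it can be read from the shape of its trajectories.
Wang, Sun, Song, Cao and Zhang \cite{WSSCZ} obtained criteria of this kind for
$\dot r(t)=Ar(t)$ in dimensions two and three. Wang, Sun, Huang and Song
\cite[Theorem 1.1]{WSHS} stated two criteria in every dimension, one for
stability and one for asymptotic stability, in terms of the first curvature.
Analogues for the torsion, with $A$ invertible, followed in \cite{WSCZ}.

This paper gives a short proof of the theorem of \cite{WSHS}, to the full
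extent that it is true. Its first part cannot be proved as stated: there is an
unstable system in $\R^4$ almost all of whose trajectories are circular
helices, and so have constant positive curvature
(Section \ref{sec example}). To describe all the exceptions, write
$J_p(\lambda)$ for the $p\times p$ Jordan block with eigenvalue
$\lambda\in\mathbb{C}$, and consider three types of blocks:
\begin{align*}
\text{(a) } J_p(\lambda),\ \re\lambda<0;\qquad
\text{(b) } J_1(\lambda),\ \re\lambda=0;\qquad
\text{(c) } J_2(0).
\end{align*}
We call a real matrix \emph{helical} if all its Jordan blocks are of these
types, at least one is of type (c), and at least one is of type (b) with
$\lambda\neq0$.

\begin{thm}\label{thm main}
Let $A$ be a real $n\times n$ matrix, and let $\kappa(t)$ be the first
curvature of a trajectory $r(t)$ of $\dot r(t)=Ar(t)$. All limits are taken as
$t\to+\infty$.
\par
$(1)$ Suppose that $A$ is not helical. If $\kappa(t)\not\to0$ for every $r(0)$
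in a set $E_1\subseteq\R^n$ of positive Lebesgue measure, then the zero
solution is stable.
\par
$(2)$ Suppose that $A$ is invertible. If $\kappa(t)\to+\infty$ for every $r(0)$
in a set $E_2\subseteq\R^n$ of positive Lebesgue measure, then the zero
solution is asymptotically stable.
\par
$(3)$ Suppose that $A$ is helical. Then the zero solution is unstable, although
$\inf_{t\geqslant0}\kappa(t)>0$ for almost every $r(0)$.
\end{thm}

Here $\kappa(t)\not\to0$ means that the limit is nonzero or does not exist.
Theorem 1.1 of \cite{WSHS} consists of (1), without the restriction on $A$, and
(2). By (3), the restriction removes precisely the counterexamples. A helical
matrix is singular, is not diagonalizable, has a pair of non-real eigenvalues,
and has order $n\geqslant4$. Thus the original statement holds whenever one of
these four properties is absent.

The only earlier argument for general $n$ that we know is that of \cite{WSHS}.
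It compares the curvatures of equivalent systems by a singular value
decomposition, computes the curvature for four kinds of real Jordan blocks, and
compares the leading terms of the numerator and denominator of $\kappa^2(t)$.
From \cite{WSSCZ,WSHS} we keep the idea of choosing an initial value none of
whose Jordan coordinates vanishes. The three steps just listed are replaced by
one observation: a fast trajectory has small curvature. Since the speed can be
bounded below by a single Jordan coordinate of the velocity, the curvature
never has to be expanded or transferred to another system.

Section \ref{sec prelim} recalls the textbook facts that we use, and
Section \ref{sec speed} bounds the curvature in terms of the speed.
Theorem \ref{thm main} is proved in Section \ref{sec proof}.
Section \ref{sec example} presents the helix and locates the gap in
\cite{WSHS}, and Section \ref{sec conclusion} is a summary.

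\section{Preliminaries}\label{sec prelim}

We use the Euclidean norm on $\R^n$ and $\mathbb{C}^n$ and the corresponding
operator norm on matrices. Time ranges over $t\geqslant0$. For the material of
this section see \cite{Gluck,Horn,Perko}.

\subsection{Stability}
The solutions of $\dot r=Ar$ are $r(t)=\e^{tA}r(0)$. By linearity, the zero
solution is stable if and only if $\e^{tA}$ is bounded, and asymptotically
stable if and only if $\e^{tA}\to0$.

\subsection{The First Curvature}
The velocity $\dot r(t)=\e^{tA}\dot r(0)$ vanishes either identically or
nowhere. For a constant trajectory we put $\kappa\equiv0$. Otherwise, let
$w(t)$ be the component of $\ddot r(t)$ orthogonal to $\dot r(t)$. The first
curvature is
\begin{align}\label{eq curvature}
\kappa(t)=\frac{\|w(t)\|}{\|\dot r(t)\|^2}.
\end{align}

\subsection{Jordan Canonical Form}
Fix an invertible complex matrix $P$ such that $PAP^{-1}$ is in Jordan form.
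For a block $J=J_p(\lambda)=\lambda I+N$, where $N$ has ones on the
superdiagonal and zeros elsewhere,
\begin{align}\label{eq exp}
\e^{tJ}=\e^{\lambda t}\sum_{k=0}^{p-1}\frac{t^k}{k!}N^k.
\end{align}
Thus $\e^{tJ}$ tends to $0$ for type (a) and is bounded for type (b). For
type (c) we have $J^2=0$ and $\e^{tJ}=I+tJ$.

Let $S$ be the set of $x\in\R^n$ such that no coordinate of $Px$ is zero. Each
row of $P$ is nonzero, so $\R^n\setminus S$ is a union of $n$ proper subspaces
and has measure zero.

\section{Relationship Between Curvature and Speed}\label{sec speed}

\begin{lem}\label{lem speed}
Every nonconstant trajectory of $\dot r=Ar$ satisfies
\begin{align}\label{eq key}
\kappa(t)\leqslant\frac{\|\ddot r(t)\|}{\|\dot r(t)\|^2}
\leqslant\frac{\|A\|}{\|\dot r(t)\|}.
\end{align}
\end{lem}

\begin{proof}
In \eqref{eq curvature} we have $\|w\|\leqslant\|\ddot r\|$, and
$\ddot r=A\dot r$.
\end{proof}

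\section{Proof of the Main Theorem}\label{sec proof}

\subsection{Proof of Theorem \ref{thm main}(1)}\label{subsec 1}
Choose $r(0)\in E_1\cap S$. Since $\kappa(t)\not\to0$, the trajectory is
nonconstant, and by \eqref{eq key} its speed $\|\dot r(t)\|$ does not tend to
$+\infty$.

Take any Jordan block $J_p(\lambda)$ of $A$, and let $z(t)$ be the first of the
coordinates of $Pr(t)$ belonging to it. By \eqref{eq exp},
$z(t)=\e^{\lambda t}q(t)$ with $q$ a polynomial, whose degree is exactly $p-1$
because $r(0)\in S$. Hence
\begin{align}\label{eq lower}
\|P\|\,\|\dot r(t)\|\geqslant|\dot z(t)|
=\e^{t\re\lambda}\,|\lambda q(t)+\dot q(t)|.
\end{align}
The polynomial $\lambda q+\dot q$ is nonzero of degree $p-1$ if $\lambda\neq0$,
and nonzero of degree $p-2$ if $\lambda=0$ and $p\geqslant2$. So the right side
of \eqref{eq lower} tends to $+\infty$ unless the block is of type (a), (b) or
(c). Therefore every block is of one of these types.

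Suppose that a block of type (c) occurs. For this block the right side of
\eqref{eq lower} is a positive constant, so the speed is bounded away from $0$.
As $A$ is not helical, each block $J$ not of type (a) is $J_1(0)$ or $J_2(0)$,
and satisfies $J^2=0$. Hence $\ddot r(t)=A^2\e^{tA}r(0)\to0$. The first
inequality in \eqref{eq key} now gives $\kappa(t)\to0$, a contradiction.

Thus only types (a) and (b) occur, and $\e^{tA}$ is bounded. \qed

\subsection{Proof of Theorem \ref{thm main}(2)}\label{subsec 2}
If $r(0)\in E_2$, then \eqref{eq key} gives $\dot r(t)\to0$, and so
$\e^{tA}r(0)=A^{-1}\dot r(t)\to0$. Having positive measure, $E_2$ spans $\R^n$.
Hence $\e^{tA}\to0$. \qed

\subsection{Proof of Theorem \ref{thm main}(3)}
A block of type (c) makes $\e^{tA}$ unbounded, so the zero solution is
unstable. On the other hand, $J\e^{tJ}$ is bounded for all three types of
blocks, so every trajectory has bounded speed.

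Let $r(0)\in S$, and let $z(t)=\e^{\lambda t}z(0)$ be the coordinate of $Pr(t)$
belonging to a block of type (b) with $\lambda\neq0$. Since $z(0)\neq0$, the
trajectory is nonconstant. Write $w=\ddot r-\alpha\dot r$, where
$\alpha=\alpha(t)$ is real. As $\lambda$ is purely imaginary,
\begin{align*}
\|P\|\,\|w\|\geqslant|\ddot z-\alpha\dot z|
=|\lambda-\alpha|\,|\lambda|\,|z(0)|\geqslant|\lambda|^2|z(0)|>0.
\end{align*}
So the numerator in \eqref{eq curvature} is bounded away from $0$, while the
denominator is bounded. \qed

\begin{rem}
The argument also applies to higher curvatures. Let $w_1,w_2,\dots$ be obtained
from $\dot r,\ddot r,\dots$ by Gram--Schmidt orthogonalization without
normalization. If $\dot r,\dots,r^{(i)}$ are linearly independent, a condition
that does not depend on $t$, then the $i$th curvature is
$\kappa_i=\|w_{i+1}\|/(\|\dot r\|\,\|w_i\|)$ \cite{Gluck}; otherwise put
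$\kappa_i\equiv0$. As in Arnoldi's iteration \cite{Arnoldi},
$Aw_i-r^{(i+1)}$ lies in the span of $\dot r,\dots,r^{(i)}$, so $w_{i+1}$ is the
component of $Aw_i$ orthogonal to that span. Hence
$\kappa_i\leqslant\|A\|/\|\dot r\|$ on every nonconstant trajectory.

Apart from the exclusion of type (c), Subsections \ref{subsec 1} and
\ref{subsec 2} use the curvature only through this bound. So with $\kappa_i$ in
place of $\kappa$, part (2) remains true, and part (1) remains true if $A$ has
no block $J_2(0)$. The case of $i=2$ and $A$ invertible is
\cite[Theorem 1.2]{WSCZ}.
\end{rem}

\section{Example}\label{sec example}

The following instance of Theorem \ref{thm main}(3) can be checked directly.
Take
\begin{align*}
A=\begin{pmatrix}0&1&0&0\\0&0&0&0\\0&0&0&1\\0&0&-1&0\end{pmatrix},
\qquad\text{so that}\qquad
r(t)=\begin{pmatrix}x_1+tx_2\\x_2\\x_3\cos t+x_4\sin t\\
-x_3\sin t+x_4\cos t\end{pmatrix}
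\end{align*}
for $r(0)=(x_1,x_2,x_3,x_4)^{\mathrm T}$. The vectors
$\dot r=(x_2,0,r_4,-r_3)^{\mathrm T}$ and
$\ddot r=(0,0,-r_3,-r_4)^{\mathrm T}$ are orthogonal. Hence, whenever
$(x_3,x_4)\neq(0,0)$,
\begin{align*}
\kappa(t)\equiv\frac{\sqrt{x_3^2+x_4^2}}{x_2^2+x_3^2+x_4^2}>0.
\end{align*}
The hypothesis of \cite[Theorem 1.1(1)]{WSHS} therefore holds on a set of full
measure. But $r(t)$ is unbounded whenever $x_2\neq0$, so the zero solution is
unstable. Adding zero rows and columns to $A$ gives a counterexample for every
$n\geqslant4$.

\begin{rem}
The gap in \cite{WSHS} is in Lemma 5.3. There the highest powers of $t$ in the
numerator and denominator of $\kappa^2(t)$ are found to satisfy
\begin{align*}
\chi\leqslant\max\{4(p-2),4(m-1)\},\qquad \xi=\max\{6(p-2),6(m-1)\},
\end{align*}
where $p$ and $2m$ are the largest orders of the real Jordan blocks with zero
and with nonzero purely imaginary eigenvalues, respectively. The conclusion
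$\chi<\xi$ drawn from this fails when $p=2$ and $m=1$, which is the helical
case.
\end{rem}

\section{Conclusion}\label{sec conclusion}

Along a trajectory of $\dot r=Ar$, the product of curvature and speed is at
most $\|A\|$. For invertible $A$, this alone yields the criterion of
\cite{WSHS} for asymptotic stability. Inequality \eqref{eq key} and the growth
of one coordinate in each Jordan block yield the criterion for stability
whenever $A$ is not helical. For every helical matrix that criterion is false.

\end{document}
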